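\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Non-stationary Bandits with Knapsacks:\\ Minimax Regret and Adaptation to Unknown Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with knapsacks (BwK) with $m$ arms, $d$ resources, horizon $T$ and budgets $bT$, when the reward and consumption distributions change over time. Liu, Jiang and Li (2022) proved a regret bound of
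$\tilde O(b^{-1}\sqrt{mT}+(mV_1)^{1/3}T^{2/3}+d\,b^{-1}(mV_2)^{1/3}T^{2/3}+W_1+\bar qW_2)$.
Here $V_1,V_2$ are local variation budgets known to the learner, $W_1,W_2$ are global ones, and $\bar q$ bounds the dual prices. They asked whether $d$ can be replaced by $\log d$. We show that it can, and that the minimax regret is, up to logarithmic factors,
\[
\sqrt{mT/b}+W_1+\bar qW_2+\min\big\{W_2/b,\ (mV_2)^{1/3}(T/b)^{2/3}\big\}.
\]
The lower bound holds up to an additive $O(\sqrt{T/b})$. We then give an algorithm that uses no information about the non-stationarity and attains this rate, losing at most a factor $d^{1/3}$ in the $V_2$ term. It also earns within $\tilde O(\sqrt{mST/b}+C)$ of the pacing benchmark in every environment at total distance $C$ from one with $S$ stationary pieces, knowing neither $S$ nor $C$.
\end{abstract}

\section{Introduction}

In the \emph{bandits with knapsacks} (BwK) problem of \citet{bks}, every play of an arm earns a reward and uses up several resources, and play ends when a resource runs out. When the environment is stationary, the problem is well understood \citep{bks,ad}. With $m$ arms, horizon $T$ and budgets $bT$, the worst-case regret is of order $\sqrt{mT/b}$, up to logarithmic factors. When the environment is arbitrary, sublinear regret is impossible, because the learner cannot tell whether to spend now or later \citep{issa}.

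\citet{ljl} studied the environments in between. They measure the changes of reward and consumption both locally, by the path lengths $V_1,V_2$, and globally, by the total deviations $W_1,W_2$ from the time averages. Their main theorem states that a sliding-window UCB algorithm, tuned with $V_1$ and $V_2$, has regret
\begin{equation}\label{eq:old}
\tilde O\Big(\frac1b\sqrt{mT}+(mV_1)^{1/3}T^{2/3}+\frac db\,(mV_2)^{1/3}T^{2/3}+W_1+\bar qW_2\Big)
\end{equation}
against the optimal dynamic policy. Here $d$ is the number of resources and $\bar q\le 1/b$ is the largest dual price. They left open whether the factor $d$ can be made logarithmic.

In this paper, we answer that question, determine the optimal rate, and remove the need for tuning. First, Theorem~\ref{thm:upper} replaces \eqref{eq:old} by
\[
\tilde O\Big(\sqrt{mT/b}+b^{-2/3}(mV_2)^{1/3}T^{2/3}+W_1+\bar qW_2\Big),
\]
where $d$ appears only inside a logarithm and only $V_2$ has to be known. The main tool is a dual update whose regret decreases with the sum of the peak weights of all resources. Second, Theorem~\ref{thm:lower} gives a lower bound that holds when $W_1,W_2,V_2$ and $\bar q$ are all constrained at once. Third, Theorem~\ref{thm:adaptive} gives a single algorithm, with inputs $m,d,b,T$ only, that competes with every partition of the horizon into approximately stationary pieces. Together, the three theorems identify the rate in the abstract. To our knowledge, the third is the first BwK guarantee with the optimal dependence on an unknown number of switches or an unknown variation budget.

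\subsection{Related literature}

Playing a bandit learner against a learner of resource prices goes back to \citet{issa}; see also \citet{cck}. The closest later work is that of \citet{szsf}, who use this scheme in environments with $S$ switches and compare with the sum of the single-step optima, which they call the pacing benchmark. Their guarantee inherits the switching regret of the bandit learner, which is $\tilde O(\sqrt{mST})$ for known $S$ and $\tilde O(S\sqrt{mT})$ for unknown $S$. We obtain $\sqrt S$ for unknown $S$. Other work on non-stationary knapsacks proves competitive ratios \citep{ft,zc}, or restricts the spending pattern of the benchmark \citep{blmsx,blmsx2,plan}.

Bounds of the form $\sqrt T+C$, where $C$ is the distance from one stationary environment, are known in related constrained models \citep{taming,truly,wang}. They correspond to the case of one piece in Theorem~\ref{thm:adaptive}, and we do not claim that form as new. For soft constraints, \citet{flux} bounds dynamic regret and cumulative violation, and \citet{wgsyz} handle unknown variation at the price of a larger exponent of $T$.

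Without constraints, optimal adaptation to unknown change is due to \citet{ago}, \citet{cllw} and \citet{wl}. We take from them the use of doubling blocks, randomly scheduled tests at all scales, and restarts. \citet{zhang} recently obtained switching regret $\tilde O(\sqrt{mST})$ for unknown $S$ against an oblivious adversary, which gives $\tilde O(\sqrt{mST}+C)$ when there are no resources. We borrow his idea of accumulating the gains of many local learners before reacting. His algorithm cannot simply be used as our bandit learner. Prices respond to past plays, so the Lagrangian losses are adaptive, and against general adaptive losses such a guarantee is impossible \citep{mz}.

Our bandit learner is EXP3-IX \citep{neu}, with a small-loss analysis that follows \citet{allenberg} and \citet{lst}. Creating negative regret when a weight sets a record is an idea of \citet{corral}, who apply it to record lows by raising a learning rate. Our update acts on record highs.

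\section{Problem Setup}\label{sec:setup}

We use the model of \citet{ljl}. There are $m\ge2$ arms, one of which is a null arm with no reward and no consumption. There are $d$ resources, each with budget $B=bT$, where $b\in(0,1]$ may depend on $T$. In round $t$, the rewards $r_{t,i}\in[0,1]$ and consumptions $c_{t,j,i}\in[0,1]$ are drawn from a joint distribution $\mathcal P_t$, independently of the past. The distributions are unknown and fixed in advance. The learner picks an arm $i_t$ and then observes only $r_t=r_{t,i_t}$ and $c_{t,j}=c_{t,j,i_t}$ for $j\in[d]$.

Let $\tau$ be the first round in which the total consumption of some resource exceeds $B$, with $\tau=T+1$ if there is none. The regret of a policy $\pi$ is
\[
\Reg(\pi,T)=\OPT(T)-\E\Big[\sum_{t<\tau}r_t\Big],
\]
where $\OPT(T)$ is the best expected reward of a policy that knows $\mathcal P_1,\dots,\mathcal P_T$. Throughout,
\[
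\iota=\lceil 3\ln(2mdT)\rceil\ge5,\qquad \kappa=m\iota/b,
\]
and $\tilde O$ hides absolute constants and powers of $\iota$.

\subsection{A Motivating Example}

The following informal calculation shows where \eqref{eq:old} can be improved. Divide the horizon into $d$ periods, and let only resource $j$ drift during period $j$, with path length $V$. A planner who recomputes the optimal mixture of arms every $w$ rounds overspends each resource by at most $wV$. Play ends when the \emph{first} resource runs out, so this costs about $wV/b$ rounds, whatever $d$ is. A Lagrangian analysis, however, charges each overspend at its current price. If the prices follow the drifting resource, the total charge is $dwV/b$. We will arrange that prices which visit many resources earn a matching credit.

The example also suggests the right power of $b$. A consumption in $[0,1]$ with mean about $b$ has variance at most about $b$. Learning afresh in a window should therefore waste about $\sqrt{mbw}$ units of resource, or $\sqrt{mw/b}$ rounds. Balancing $(T/w)\sqrt{mw/b}$ against $wV/b$ gives $(mV)^{1/3}(T/b)^{2/3}$.

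\subsection{Non-stationarity Measures and Linear Programs}

Let $\bm\mu_t\in[0,1]^m$ and $\bm C_t\in[0,1]^{d\times m}$ be the mean rewards and consumptions. Write $\bm C_{t,j}$ for the $j$-th row of $\bm C_t$, and $\bar{\bm\mu},\bar{\bm C}$ for the time averages. For a matrix, let $\|\bm M\|_1=\max_i\sum_j|M_{j,i}|$ and $\|\bm M\|_{\max}=\max_{j,i}|M_{j,i}|$. The measures of \citet{ljl} are
\begin{align*}
V_1&=\sum_{t<T}\|\bm\mu_t-\bm\mu_{t+1}\|_\infty,&
V_2&=\max_j\sum_{t<T}\|\bm C_{t,j}-\bm C_{t+1,j}\|_\infty,\\
W_1&=\sum_{t\le T}\|\bm\mu_t-\bar{\bm\mu}\|_\infty,&
W_2&=\sum_{t\le T}\|\bm C_t-\bar{\bm C}\|_1.
\end{align*}
We also use $\tilde V_2=\sum_{t<T}\|\bm C_t-\bm C_{t+1}\|_{\max}$, which lies between $V_2$ and $dV_2$.

For prices $\bm q\ge0$, let $g_t(\bm q)=\max_i\{\mu_{t,i}+\sum_jq_j(b-C_{t,j,i})\}$. By LP duality, the single-step and global linear programs have the values
\begin{align*}
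v_t&=\max\{\bm\mu_t^\top\bm x:\ \bm C_t\bm x\le b\bm1,\ \bm x\in\Delta_m\}=\min_{\bm q\ge0}g_t(\bm q),\\
\LP&=\max\Big\{\sum_t\bm\mu_t^\top\bm x_t:\ \sum_t\bm C_t\bm x_t\le B\bm1,\ \bm x_t\in\Delta_m\Big\}=\min_{\bm q\ge0}\sum_tg_t(\bm q),
\end{align*}
where $\Delta_m$ is the probability simplex. Let $\bm x_t^*,\bm q_t^*$ be optimal in the first line and $\bm q^*$ in the second. Let $\bar q$ be the largest entry of $\bm q^*,\bm q_1^*,\dots,\bm q_T^*$. The null arm gives $g_t(\bm q)\ge b\|\bm q\|_1$, so $\|\bm q_t^*\|_1\le1/b$.

We call $\Gamma=\LP-\sum_tv_t\ge0$ the \emph{pacing gap}. It is the cost of spending evenly when the environment is known. The next statement is essentially Proposition~1 of \citet{ljl}.

\begin{proposition}\label{prop:lp}
We have $\OPT(T)\le\sum_tv_t+\Gamma+1/b$ and $\Gamma\le2(W_1+\bar qW_2)$.
\end{proposition}

In the analysis, we let our algorithms continue until round $T$ as if there were no budget. This changes nothing up to round $\tau$. We add a dummy resource $j=0$, of which every arm, including the null arm, consumes exactly $b$. The \emph{score} of a set $A$ of rounds is the observable quantity
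\[
G(A)=\sum_{t\in A}r_t-\frac1b\max_{0\le j\le d}\sum_{t\in A}(c_{t,j}-b).
\]
The score is superadditive over disjoint sets and is at most $\sum_{t\in A}r_t$. Adding one round lowers it by at most $1/b$. It also accounts for early stopping.

\begin{lemma}\label{lem:score}
Let $a_1,\dots,a_T\in[0,1]$. If $G([n])\ge\sum_{t\le n}a_t-R$ for all $n\le T$, then $\sum_{t<\tau}r_t\ge\sum_{t\le T}a_t-R-1$.
\end{lemma}

\section{Ratcheted Primal--Dual Learning for Non-stationary BwK}\label{sec:known}

Algorithm~\ref{alg:base} keeps a distribution $\bm x_t$ over arms and a distribution $\bm\lambda_t$ over resources. The first is learned by EXP3-IX and is reset after each \emph{window} of $w$ rounds. The second is never reset. It follows multiplicative weights with one change: a weight that exceeds its previous peak is moved back to that peak before the next update, and the new peak is recorded. We call this step the \emph{ratchet}.

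\begin{algorithm}[ht]
\caption{Ratcheted Primal--Dual Algorithm}\label{alg:base}
\begin{algorithmic}[1]
\Require Integer window length $w\ge4\kappa$, dual step size $\theta\in(0,1]$.
\State Set $\gamma=\sqrt{\iota/(mbw)}$ and $\lambda_{1,j}=\nu_{0,j}=1/(d+1)$ for $j=0,\dots,d$.
\For{$t=1,2,\dots$}
\State If $w$ divides $t-1$, set $\hat L_i=0$ for all arms $i$.
\State Draw $i_t$ from $x_{t,i}\propto\exp(-\gamma\hat L_i)$. Observe $r_t$ and $\bm c_t=(c_{t,0},\dots,c_{t,d})$.
\State Set $\ell_t=\frac12\big(b(1-r_t)+\bm\lambda_t^\top\bm c_t\big)$ and add $\ell_t/(x_{t,i_t}+\gamma)$ to $\hat L_{i_t}$.
\State Set $\nu_{t,j}=\max\{\lambda_{t,j},\nu_{t-1,j}\}$ and $\lambda_{t+1,j}\propto\min\{\lambda_{t,j},\nu_{t-1,j}\}\,(1+\theta c_{t,j})$ for all $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $\ell_t\in[0,1]$ and $m\gamma=\sqrt{\kappa/w}\le1/2$. In Section~\ref{sec:unknown}, a \emph{run} of the algorithm will receive only some of the rounds, each assigned to it before the arm is drawn. The next three lemmas cover this case too, with the rounds of the run numbered $1,2,\dots$. We begin with the dual update.

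\begin{lemma}\label{lem:dual}
For every $n$, on every sample path,
\[
\frac1{1+\theta}\max_{0\le j\le d}\sum_{t\le n}c_{t,j}\le\sum_{t\le n}\bm\lambda_t^\top\bm c_t+\frac{\iota-\|\bm\nu_n\|_1}{\theta}.
\]
\end{lemma}

The term $-\|\bm\nu_n\|_1/\theta$ is the credit sought in the motivating example. For the bandit learner we need a multiplicative bound, because a good mixture has loss $O(b)$ per round. Let $\bar\ell_{t,i}=\frac12(b(1-\mu_{t,i})+\sum_{j=0}^d\lambda_{t,j}C_{t,j,i})$.

\begin{lemma}\label{lem:primal}
Fix a window and condition on the history at its start. With probability at least $1-2mTe^{-\iota}$, every initial part $A$ of the window and every $\bm u\in\Delta_m$ satisfy
\[
\sum_{t\in A}\ell_t\le(1+2m\gamma)\sum_{t\in A}\bar{\bm\ell}_t^\top\bm u+\frac{4\iota}\gamma.
\]
\end{lemma}

Combining the two bounds compares the score with any sequence of mixtures that is constant on windows, whether or not the mixtures are feasible.

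\begin{lemma}\label{lem:run}
Suppose that the event of Lemma~\ref{lem:primal} holds for every window. Let $\bm u_t\in\Delta_m$ be constant on each window, and put $\xi_{t,j}=(\bm C_{t,j}^\top\bm u_t-b)^+$. Then for every $n$,
\[
\sum_{t\le n}\bm\mu_t^\top\bm u_t-G([n])\le24\Big\lceil\frac nw\Big\rceil\sqrt{\kappa w}+2\theta n+\frac{2\iota}{b\theta}
+\frac2b\Big(2\sum_{t\le n}\bm\lambda_t^\top\bm\xi_t-\frac{\|\bm\nu_n\|_1}\theta\Big)^+.
\]
The last term is zero whenever $\max_j\sum_{t\le n}\xi_{t,j}\le1/(2\theta)$.
\end{lemma}

The last condition concerns each resource separately, which is why $d$ disappears. Given $V_2$, or any upper bound on it, we choose
\begin{equation}\label{eq:tuning}
w=\min\Big\{T,\Big\lceil(mb/\iota)^{1/3}(T/V_2)^{2/3}\Big\rceil\Big\},\qquad
\theta=\min\Big\{\sqrt{\frac\iota{bT}},\frac1{2wV_2}\Big\},
\end{equation}
with $1/0=\infty$. If $w<4\kappa$, the bound below exceeds $T$ and any policy will do.

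\begin{theorem}\label{thm:upper}
Let $\pi_1$ be Algorithm~\ref{alg:base} with the parameters \eqref{eq:tuning}. Then
\[
\Reg(\pi_1,T)\le56\sqrt{\frac{m\iota T}b}+56\,(mV_2)^{1/3}\Big(\frac{\iota T}b\Big)^{2/3}+2W_1+\Gamma,
\]
and $2W_1+\Gamma\le4W_1+2\bar qW_2$.
\end{theorem}

Compared with \eqref{eq:old}, the coefficient of the $V_2$ term falls from $d/b$ to $(\iota/b)^{2/3}$. This settles the question of \citet{ljl}. The first term is the known stationary rate. The $V_1$ term is gone, because an adversarial bandit learner pays only $O(W_1)$ for changes in the rewards.

We turn to lower bounds. \citet{ljl} give a separate example for each non-stationarity term of \eqref{eq:old}. That does not show that the sum is necessary, since an example for one term may make another term equally large. We therefore constrain all the parameters together. Define
\[
\mathcal R=\sqrt{mT/b}+W_1+\bar qW_2+\min\big\{W_2/b,\ (mV_2)^{1/3}(T/b)^{2/3}\big\}.
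\]

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $m\ge3$, $d\ge1$, $T$ be even, and $m/T\le b\le1/3$. Fix nonnegative numbers $W_1,W_2,V_2,\bar q$ with $W_1\le T$, $W_2\le\min\{B,TV_2\}$ and $\bar q\le1/b$. For every policy $\pi$, there is an instance whose four corresponding parameters are at most these numbers and on which
\[
\Reg(\pi,T)\ge\mathcal R/672-3\sqrt{T/b}.
\]
\end{theorem}

The right-hand side is $\Omega(\mathcal R)$ unless $\mathcal R=O(\sqrt{T/b})$. In particular, it is $\Omega(\mathcal R)$ whenever $m$ exceeds an absolute constant. The condition $W_2\le TV_2$ is satisfied by every instance with one resource. Theorem~\ref{thm:upper} attains $\tilde O(\mathcal R)$ when the second entry of the minimum is the smaller one, and Corollary~\ref{cor:adaptive} below does so otherwise. Hence $\mathcal R$ is the minimax rate in this range, for every $d$.

Theorem~2(ii) of \citet{ljl} states a lower bound with $b^{-1}$ in place of our $b^{-2/3}$. The two agree for fixed $b$, but the power $b^{-1}$ cannot hold uniformly in $b$. Their example has constant rewards and $v_t=1$, so $W_1=\Gamma=0$ and Theorem~\ref{thm:upper} gives $b^{-2/3}$ on it.

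\section{Extension to Unknown Non-stationarity}\label{sec:unknown}

We now drop all prior information, and we also refine the measure of non-stationarity. A \emph{certificate} is a triple $(\bm u,\bm q,v)$ with $\bm u\in\Delta_m$, $\bm q\ge0$, $\|\bm q\|_1\le1/b$ and $v\in[0,1]$. Its error in round $t$ is
\[
e_t=(v-\bm\mu_t^\top\bm u)^++\frac1b\max_j(\bm C_{t,j}^\top\bm u-b)^++(g_t(\bm q)-v)^+.
\]
The error is zero exactly when $\bm u$ and $\bm q$ solve the single-step LP and its dual with value $v$. For an interval $I$, let $D(I)$ be the minimum of $\sum_{t\in I}e_t$ over certificates. Changes that preserve the optimal solutions and their value do not contribute to $D(I)$. This includes changes to arms that remain unattractive and to resources that remain slack.

Put
\[
K=\lceil800\kappa\rceil,\qquad n_h=4^hK,\qquad\rho_h=\sqrt{Kn_h}=2^hK=2^{-h}n_h.
\]
A \emph{standard run of length} $w\ge K$ is a run of Algorithm~\ref{alg:base} with window length $w$ and $\theta=\sqrt{\iota/(bw)}$ that receives at most $w$ rounds.

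Algorithm~\ref{alg:meta} works in blocks. A block of \emph{order} $k$ is planned to last $\iota n_k$ rounds, which are dealt in rotation to \emph{lanes} $0,\dots,\iota-1$. For $h\le k$, the $n_k$ rounds of lane $h$ are divided into $4^{k-h}$ consecutive \emph{slots} of $n_h$ rounds each. A block of order $k\ge1$ always follows a completed block of order $k-1$. Thus $4^k\le T$ and $k<\iota$, so there are enough lanes.

\begin{algorithm}[ht]
\caption{Adaptive Algorithm for Non-stationary BwK}\label{alg:meta}
\begin{algorithmic}[1]
\Require $m,d,b,T$.
\State Set $k=0$ and $\hat v=0$.
\While{rounds remain}
\State Open a block of order $k$. Start its \emph{main run}, a standard run of length $\iota n_k$.
\State Give each lane $h\le k$ zero tokens and zero successes.
\For{$n=1,\dots,\iota n_k$}
\If{round $n$ of the block is the first round of a slot, in lane $h$}
\State If the lane has a token, spend one and start a trial on this slot.
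\State Otherwise toss a coin, and start a trial on heads, which has probability $2^{h-k}$.
\EndIf
\State \emph{(A trial is a new standard run of length $n_h$ that plays the rounds of its slot.)}
\State Play the round with its trial if it has one, and with the main run otherwise.
\If{a trial in lane $h$ has just ended with score at least $\hat vn_h+18\rho_h$}
\State Give lane $h$ one success and two tokens.
\EndIf
\State Let $\Sigma$ be the sum of the current scores of all runs of this block, finished or not.
\If{$\Sigma<\hat vn-24\iota\rho_k$, or some lane $h\le k$ has more than $2^{k-h}$ successes}
\State Raise an \emph{alarm} and close the block.
\EndIf
\EndFor
\State After an alarm, set $k=0$, $\hat v=0$. Otherwise set $\hat v=\Sigma^+/(\iota n_k)$ and increase $k$ by one.
\EndWhile
\end{algorithmic}
\end{algorithm}

The number $\hat v\in[0,1]$ is the score per round that the algorithm expects. One alarm reports that it is earning less than this, and the other that fresh learners repeatedly earn more. A single success does not cause a restart, since a brief disturbance could produce it. Instead, it pays for two more trials, so that a lasting opportunity generates a long chain of successes.

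For the analysis, fix a partition of $[T]$ into intervals $I_1,\dots,I_S$, called \emph{segments}, and a minimizing certificate for each. Let $\bar v_t$ and $e_t$ be the value and the error of the certificate of the segment containing $t$. Put $E(A)=4\sum_{t\in A}e_t$. The following is the only property of Algorithm~\ref{alg:base} that we use.

\begin{lemma}\label{lem:twosided}
Consider a standard run of length $w$, and condition on the history at its first round. With probability at least $1-(2mT+1)e^{-\iota}$, every initial part $A$ of the run that lies in a single segment, of value $v$, satisfies
\[
\big|G(A)-v|A|\big|\le\sqrt{Kw}+E(A).
\]
\end{lemma}

Call a maximal sequence of consecutive blocks of orders $0,1,2,\dots$ an \emph{epoch}. The next two lemmas hold on an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix~\ref{app:event}. The first says that every alarm has a cause. The second says that little is lost before an alarm.

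\begin{lemma}\label{lem:alarm}
On $\mathcal E$, if an epoch $F$ lies in one segment and ends with an alarm in a block of order $k$, then $E(F)>\rho_k$.
\end{lemma}

\begin{lemma}\label{lem:block}
On $\mathcal E$, let $J$ be an initial part of the rounds played in a block of order $k$, and suppose that $J$ meets $s\ge1$ segments. Then
\[
\sum_{t\in J}\bar v_t-G(J)\le210\,\iota^3\rho_k\sqrt s+80\,\iota E(J).
\]
\end{lemma}

Summing over the blocks gives the main result of this section.

\begin{theorem}\label{thm:adaptive}
Let $\pi_2$ be Algorithm~\ref{alg:meta}, and let
\[
\Phi=\min_{S;\ I_1,\dots,I_S}\Big\{\sqrt{\frac{mST}b}+\sum_{l=1}^SD(I_l)\Big\},
\]
where the minimum is over all partitions of $[T]$ into intervals. There is an absolute constant $c$ such that, on every instance,
\[
\sum_{t\le T}v_t-\E\Big[\sum_{t<\tau}r_t\Big]\le c\,\iota^3\Phi
\qquad\text{and}\qquad
\Reg(\pi_2,T)\le\Gamma+c\,\iota^3\Phi.
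\]
\end{theorem}

\begin{corollary}\label{cor:adaptive}
Algorithm~\ref{alg:meta} satisfies both of the following bounds.
\begin{enumerate}
\item[(i)] Let $(\bm\mu_t',\bm C_t')$ be any sequence with $S$ constant pieces, and let $C=\sum_t(\|\bm\mu_t-\bm\mu_t'\|_\infty+\|\bm C_t-\bm C_t'\|_{\max}/b)$. Then $\Reg(\pi_2,T)\le\Gamma+\tilde O(\sqrt{mST/b}+C)$.
\item[(ii)] In terms of the variation budgets,
\[
\Reg(\pi_2,T)\le\Gamma+\tilde O\Big(\sqrt{\tfrac{mT}b}+\min\Big\{W_1,\big(\tfrac{mV_1}b\big)^{1/3}T^{2/3}\Big\}+\min\Big\{\tfrac{W_2}b,(m\tilde V_2)^{1/3}\big(\tfrac Tb\big)^{2/3}\Big\}\Big).
\]
\end{enumerate}
\end{corollary}

Since $\Gamma\le2(W_1+\bar qW_2)$ and $\tilde V_2\le dV_2$, part (ii) is never worse than \eqref{eq:old}, up to logarithmic factors, although nothing is tuned. It can be much better. Fix $m,d,b$, and suppose that the single-step LPs share an optimal price vector, so that $\Gamma=0$. Let the environment have $S$ pieces of equal length with jumps of constant size, and let $\sqrt T$ of its rounds be altered arbitrarily. The alteration raises $\Gamma$ by $O(\sqrt T)$. For $S\ge2$, the bound \eqref{eq:old} can then be linear in $T$, while part (i) gives $\tilde O(\sqrt{ST})$. The term $\sqrt{mST/b}$ is itself necessary; see the end of Appendix~\ref{app:lower}.

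For bounded $d$, Algorithm~\ref{alg:meta} attains the rate $\mathcal R$ for all parameter values at once. For large $d$, its $V_2$ term can exceed that of Theorem~\ref{thm:upper} by the factor $(\tilde V_2/V_2)^{1/3}\le d^{1/3}$. We do not know whether this factor can be avoided when $V_2$ is unknown. We have not optimized constants or logarithms, and we have not sought bounds that shrink with $\OPT(T)$.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2017)]{corral} A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem[Agrawal and Devanur(2014)]{ad} S. Agrawal, N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
\bibitem[Allenberg et al.(2006)]{allenberg} C. Allenberg, P. Auer, L. Gy\"orfi, G. Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.
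\bibitem[Auer et al.(2002)]{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem[Auer et al.(2019)]{ago} P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
\bibitem[Badanidiyuru et al.(2018)]{bks} A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. J. ACM, 2018.
\bibitem[Besbes et al.(2014)]{bgz} O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
\bibitem[Braverman et al.(2025)]{blmsx} M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.
\bibitem[Braverman et al.(2026)]{blmsx2} M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074.
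\bibitem[Castiglioni et al.(2022)]{cck} M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: the best of both worlds. ICML, 2022.
\bibitem[Chen et al.(2019)]{cllw} Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. COLT, 2019.
\bibitem[Fikioris and Tardos(2023)]{ft} G. Fikioris, \'E. Tardos. Approximately stationary bandits with knapsacks. COLT, 2023.
\bibitem[Immorlica et al.(2022)]{issa} N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. J. ACM, 2022.
\bibitem[Liu et al.(2022)]{ljl} S. Liu, J. Jiang, X. Li. Non-stationary bandits with knapsacks. NeurIPS, 2022. arXiv:2205.12427.
\bibitem[Lykouris et al.(2018)]{lst} T. Lykouris, K. Sridharan, \'E. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.
\bibitem[Marinov and Zimmert(2021)]{mz} T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
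\bibitem[Neu(2015)]{neu} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem[Si Salem(2026)]{flux} T. Si Salem. Bandits in flux: adversarial constraints in dynamic environments. arXiv:2601.19867.
\bibitem[Slivkins et al.(2024)]{szsf} A. Slivkins, X. Zhou, K. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. arXiv:2211.07484, version of November 2024.
\bibitem[Stradi et al.(2024)]{taming} F. E. Stradi, A. Lunghi, M. Castiglioni, A. Marchesi, N. Gatti. Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372.
\bibitem[Stradi et al.(2025)]{plan} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer. No-regret learning under adversarial resource constraints: a spending plan is all you need! arXiv:2506.13244.
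\bibitem[Stradi et al.(2026)]{truly} F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
\bibitem[Wang et al.(2026)]{wang} Y. Wang, H. Li, Y. Zong, W. Ma, J. Jiang. Corruption-robust sparse linear contextual bandits with knapsack constraints. arXiv:2609.37189.
\bibitem[Wei and Luo(2021)]{wl} C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
\bibitem[Wei et al.(2023)]{wgsyz} H. Wei, A. Ghosh, N. Shroff, L. Ying, X. Zhou. Provably efficient model-free algorithms for non-stationary CMDPs. arXiv:2303.05733.
\bibitem[Zhang(2026)]{zhang} M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
\bibitem[Zhang and Cheung(2024)]{zc} X. Zhang, W. C. Cheung. Piecewise-stationary bandits with knapsacks. NeurIPS, 2024.
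\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:setup} and Section \ref{sec:known}}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. When a run receives only some rounds, its supermartingales are held constant in the others.

One consequence will be used twice. Let $y_t\in[0,1]$ be adapted, with conditional means $\bar y_t$, and let $\theta\in(0,1]$. By convexity, the conditional mean of $e^{-\theta y_t}$ is at most $1-(1-e^{-\theta})\bar y_t\le\exp(-\theta(1-\theta/2)\bar y_t)$. So with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:tail}
\sum_{t\le n}y_t\ge(1-\theta/2)\sum_{t\le n}\bar y_t-\iota/\theta\qquad\text{for all }n.
\end{equation}

\subsection{Proofs of Proposition \ref{prop:lp} and Lemma \ref{lem:score}}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
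Given a policy, let it play the null arm after round $\tau$, and let $\bm x_t$ be the law of $i_t$. Since $i_t$ is independent of the outcomes of round $t$, the expected reward is at most $y=\sum_t\bm\mu_t^\top\bm x_t\le T$, and $\sum_t\bm C_t\bm x_t\le(B+1)\bm1$. Multiply each $\bm x_t$ by $B/(B+1)$ and put the remaining mass on the null arm. This gives a feasible solution of the global LP, so $\LP\ge y-T/(B+1)\ge y-1/b$.

For the second claim, for every $s$,
\[
\LP\le\sum_tg_t(\bm q_s^*)\le Tv_s+\sum_t\big(\|\bm\mu_t-\bm\mu_s\|_\infty+\bar q\|\bm C_t-\bm C_s\|_1\big).
\]
Average over $s$ and apply the triangle inequality through $\bar{\bm\mu}$ and $\bar{\bm C}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
If $\tau=T+1$, the reward is at least $G([T])$. Otherwise some $j$ has $\sum_{t\le\tau}(c_{t,j}-b)>b(T-\tau)$, and so
\[
\sum_{t\le\tau}r_t\ge G([\tau])+T-\tau\ge\sum_{t\le T}a_t-R.
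\]
Dropping round $\tau$ loses at most $1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dual}}

\begin{proof}
Considering separately whether or not $\lambda_{t,j}>\nu_{t-1,j}$, we see that
\[
\min\{\lambda_{t,j},\nu_{t-1,j}\}=\lambda_{t,j}\frac{\nu_{t-1,j}}{\nu_{t,j}}=\lambda_{t,j}-(\nu_{t,j}-\nu_{t-1,j}).
\]
Let $Z_t$ be the normalizing constant of $\bm\lambda_{t+1}$. The last expression gives
\[
\ln Z_t\le Z_t-1\le\theta\bm\lambda_t^\top\bm c_t-(\|\bm\nu_t\|_1-\|\bm\nu_{t-1}\|_1).
\]
The middle expression telescopes. For every $j$, using $\nu_{n,j}\le1$,
\[
1\ge\lambda_{n+1,j}=\lambda_{1,j}\frac{\nu_{0,j}}{\nu_{n,j}}\prod_{t\le n}\frac{1+\theta c_{t,j}}{Z_t}\ge\frac1{(d+1)^2}\prod_{t\le n}\frac{1+\theta c_{t,j}}{Z_t}.
\]
Taking logarithms and using $\|\bm\nu_0\|_1=1$,
\[
\sum_{t\le n}\ln(1+\theta c_{t,j})\le\theta\sum_{t\le n}\bm\lambda_t^\top\bm c_t+2\ln(d+1)+1-\|\bm\nu_n\|_1.
\]
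Finally, $\ln(1+\theta z)\ge\theta z/(1+\theta)$ for $z\in[0,1]$, and $2\ln(d+1)+1\le\iota$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:primal}}

\begin{proof}
Let $\hat\ell_{t,i}=\ell_t\mathbf 1\{i_t=i\}/(x_{t,i}+\gamma)$ and $z=\gamma\ell_t\mathbf 1\{i_t=i\}/x_{t,i}$. Since $\ell_t\le1$, we have $\gamma\hat\ell_{t,i}\le z/(1+z)\le\ln(1+z)$. The conditional mean of $1+z$ is $1+\gamma\bar\ell_{t,i}$. Hence $\exp(\gamma\sum_t(\hat\ell_{t,i}-\bar\ell_{t,i}))$ is a supermartingale. Except with probability $me^{-\iota}$, we therefore have
\begin{equation}\label{eq:ix}
\hat L_i(A)\coloneqq\sum_{t\in A}\hat\ell_{t,i}\le\sum_{t\in A}\bar\ell_{t,i}+\iota/\gamma\qquad\text{for all $i$ and all initial parts $A$.}
\end{equation}
Also, except with probability $mTe^{-\iota}$, every arm drawn in the window has $x_{t,i_t}\ge e^{-\iota}$. Assume both events, fix $A$, and let $\hat L^*=\min_i\hat L_i(A)$.

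Suppose arm $i$ is played in $A$. At its last play in $A$ it has probability at least $e^{-\iota}$. Its estimated loss at that time thus exceeds the smallest one by at most $\iota/\gamma$, and the play adds at most $1/\gamma$. Estimated losses do not decrease within the window, so
\[
\hat L_i(A)\le\hat L^*+(\iota+1)/\gamma.
\]
This also holds for arms that are not played.

The standard exponential-weights inequality for nonnegative losses is
\[
\sum_{t\in A}\bm x_t^\top\hat{\bm\ell}_t\le\hat L^*+\frac{\ln m}\gamma+\frac\gamma2\sum_{t\in A}\sum_ix_{t,i}\hat\ell_{t,i}^2.
\]
We have $x_{t,i}\hat\ell_{t,i}\le1$ and $\ell_t=\sum_i(x_{t,i}+\gamma)\hat\ell_{t,i}$. Therefore
\[
\sum_{t\in A}\ell_t\le\hat L^*+\frac\iota\gamma+\frac{3\gamma}2\sum_i\hat L_i(A)\le\Big(1+\frac32m\gamma\Big)\hat L^*+\frac\iota\gamma+\frac32m(\iota+1).
\]
By \eqref{eq:ix}, $\hat L^*\le\sum_{t\in A}\bar{\bm\ell}_t^\top\bm u+\iota/\gamma$. Since $m\gamma\le1/2$ and $\iota\ge3$, the additive terms total at most $(7/4+1+1)\iota/\gamma$.
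\end{proof}

\subsection{Proof of Lemma \ref{lem:run}}

\begin{proof}
Write $G=G([n])$, $U=\sum_{t\le n}\bm\mu_t^\top\bm u_t$ and $\Xi=\sum_{t\le n}\bm\lambda_t^\top\bm\xi_t$. The definition of the score can be rewritten as
\begin{equation}\label{eq:identity}
b(2n-G)=b\sum_{t\le n}(1-r_t)+\max_{0\le j\le d}\sum_{t\le n}c_{t,j}.
\end{equation}
Moreover, $2\bar{\bm\ell}_t^\top\bm u_t\le b(2-\bm\mu_t^\top\bm u_t)+\bm\lambda_t^\top\bm\xi_t$. Apply Lemma~\ref{lem:dual}, and then Lemma~\ref{lem:primal} in each window, using $1+2m\gamma\le2$:
\begin{align*}
\frac{b(2n-G)}{1+\theta}&\le2\sum_{t\le n}\ell_t+\frac{\iota-\|\bm\nu_n\|_1}\theta\\
&\le(1+2m\gamma)\,b(2n-U)+\Big\lceil\frac nw\Big\rceil\frac{8\iota}\gamma+\frac\iota\theta+\Big(2\Xi-\frac{\|\bm\nu_n\|_1}\theta\Big)^+.
\end{align*}
Multiply by $(1+\theta)/b\le2/b$. Since $(1+\theta)(1+2m\gamma)\le1+\theta+4m\gamma$ and $0\le2n-U\le2n$,
\[
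U-G\le2n(\theta+4m\gamma)+\Big\lceil\frac nw\Big\rceil\frac{16\iota}{b\gamma}+\frac{2\iota}{b\theta}+\frac2b\Big(2\Xi-\frac{\|\bm\nu_n\|_1}\theta\Big)^+.
\]
Now substitute $m\gamma=\sqrt{\kappa/w}$ and $\iota/(b\gamma)=\sqrt{\kappa w}$. The last claim follows from $\lambda_{t,j}\le\nu_{n,j}$ for $t\le n$, which gives $\Xi\le\|\bm\nu_n\|_1\max_j\sum_{t\le n}\xi_{t,j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $\Lambda=(mV_2)^{1/3}(\iota T/b)^{2/3}$. For $V_2>0$, the number $w_0=(mb/\iota)^{1/3}(T/V_2)^{2/3}$ satisfies $T\sqrt{\kappa/w_0}=\iota w_0V_2/b=\Lambda$. In all cases,
\[
T\sqrt{\kappa/w}\le\sqrt{\kappa T}+\Lambda.
\]
If $w<4\kappa$, the left-hand side exceeds $T/2$ and the theorem is trivial. Otherwise $T\ge w\ge4\kappa$. Then $\theta\le1$, and $\iota wV_2/b\le2\Lambda$ because $w\le2w_0$.

On each window $J$, let $\bm u_t=|J|^{-1}\sum_{s\in J}\bm x_s^*$. We have $\bm\mu_t^\top\bm x_s^*\ge v_s-\|\bm\mu_t-\bar{\bm\mu}\|_\infty-\|\bm\mu_s-\bar{\bm\mu}\|_\infty$, and hence
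\[
\sum_{t\le T}\bm\mu_t^\top\bm u_t\ge\sum_{t\le T}v_t-2W_1.
\]
Since $\bm C_{s,j}^\top\bm x_s^*\le b$, for $t\in J$ the excess $\xi_{t,j}$ is at most the path length of row $j$ within $J$. Thus $\sum_t\xi_{t,j}\le wV_2\le1/(2\theta)$ for every $j$, and the last term of Lemma~\ref{lem:run} vanishes.

The event of Lemma~\ref{lem:primal} holds for all windows with probability at least $1-2mT^2e^{-\iota}\ge1-1/T$. On this event, for all $n\le T$,
\[
\sum_{t\le n}\bm\mu_t^\top\bm u_t-G([n])\le48\,T\sqrt{\kappa/w}+4\sqrt{\iota T/b}+4\iota wV_2/b\le52\sqrt{\kappa T}+56\Lambda.
\]
Apply Lemma~\ref{lem:score} with $a_t=\bm\mu_t^\top\bm u_t$. The failure event costs at most $1$ in expectation. Proposition~\ref{prop:lp} and $2+1/b\le3\sqrt{\kappa T}$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
For each of the four terms of $\mathcal R$, we find an admissible instance on which the regret is at least that term divided by $168$, minus $3\sqrt{T/b}$. The largest term is at least $\mathcal R/4$, so this suffices. Resources other than the first are never consumed. Step 1 adapts the constructions of \citet{acfs} and \citet{bgz}, and Step 4 is the example of \citet{ljl}.

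\medskip\noindent\emph{Step 1: a hidden cheap arm.}
Let $w\in[T]$ and $0<\varepsilon\le b$ satisfy $144\varepsilon^2w\le mb$. Put $p=b-\varepsilon/4$. Cut $[T]$ into windows of length $w$, the last possibly shorter. Every non-null arm has reward $1$. In each window, one non-null arm is chosen uniformly and independently to be \emph{cheap}. It has Bernoulli$(p)$ consumption, and the other non-null arms have Bernoulli$(p+\varepsilon)$ consumption.

Every such instance has constant rewards. Its global consumption variation is at most $\varepsilon T$ and its local variation is at most $\varepsilon T/w$. Both are zero if $w=T$. Also $g_t(\bm q)\ge1+q_1\varepsilon/4+b\sum_{j>1}q_j$ and $g_t(\bm0)=1$, so all optimal dual prices are zero.

Let the policy play the null arm after round $\tau$. Fix a window of length $w'\le w$ and the history before it. Let $N_i$ count the plays of arm $i$ in the window. Write $\E_i$ for expectation when $i$ is cheap, and $\E_0$ when no arm is cheap. We have
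\[
\mathrm{KL}\big(\mathrm{Ber}(p+\varepsilon)\,\|\,\mathrm{Ber}(p)\big)\le\frac{\varepsilon^2}{p(1-p)}\le\frac{2\varepsilon^2}b.
\]
The chain rule and Pinsker's inequality give $\E_iN_i\le\E_0N_i+w'\sqrt{\varepsilon^2\E_0N_i/b}$. We average over the $m-1\ge\max\{2,2m/3\}$ non-null arms. By Jensen's inequality, the expected number of cheap plays in the window is at most
\[
w'/2+w'\sqrt{3\varepsilon^2w/(2mb)}\le5w'/8.
\]
Let $Y$ be the total number of non-null plays, which bounds the reward. The total consumption is at most $B+1$, so $(p+\varepsilon)\E Y-5\varepsilon T/8\le B+1$. Equivalently, $(p+\varepsilon)(T-\E Y)\ge\varepsilon T/8-1$. Since $b\le p+\varepsilon\le7b/4$,
\[
T-\E Y\ge\varepsilon T/(14b)-1/b.
\]

An informed policy can always play the cheap arm. Let $\tau^*$ be its stopping round, and let $X\sim\mathrm{Bin}(T,p)$ be its consumption if it continued to the end. Everything consumed after $\tau^*$ is in excess of $B\ge\E X$, so
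\[
p\,\E(T-\tau^*)^+\le\E(X-\E X)^+\le\tfrac12\sqrt{bT}.
\]
Hence $\OPT(T)\ge T-1-\sqrt{T/b}$. As $1+1/b\le2\sqrt{T/b}$, some instance has
\begin{equation}\label{eq:hidden}
\Reg(\pi,T)\ge\varepsilon T/(14b)-3\sqrt{T/b}.
\end{equation}

\medskip\noindent\emph{Step 2: the first and last terms of $\mathcal R$.}
For the first term, take $w=T$ and $\varepsilon=\frac1{12}\sqrt{mb/T}\le b$ in \eqref{eq:hidden}. For the last term, which we may assume positive, take
\[
\varepsilon=\tfrac1{12}\min\{W_2/T,\ (mbV_2/T)^{1/3}\},\qquad w=\lceil\varepsilon T/V_2\rceil.
\]
The assumption $W_2\le\min\{B,TV_2\}$ gives $\varepsilon\le b/12$ and $w\le T$. Further,
\[
144\varepsilon^2w\le144\varepsilon^2+144\varepsilon^3T/V_2\le b^2+mb/12\le mb.
\]
The instances are admissible, since $\varepsilon T\le W_2$ and $\varepsilon T/w\le V_2$. In both cases, $\varepsilon T/(14b)$ equals the required term divided by $168$.

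\medskip\noindent\emph{Step 3: the term $W_1$.}
Let nothing be consumed, so that all optimal prices are zero. In each round, one of two fixed arms is chosen uniformly and independently to pay $W_1/T$, and all other arms pay zero. These instances are admissible and have $\OPT(T)=W_1$. On average over them, any policy earns at most $W_1/2$.

\medskip\noindent\emph{Step 4: the term $\bar qW_2$.}
Let $\varepsilon=W_2/(2T)\le\min\{b/2,V_2\}$. One arm pays $\bar qb$, and the others copy the null arm. The paying arm consumes exactly $2b$ in the first half of the horizon. In the second half, it consumes $2b-\varepsilon$ in one instance and $2b+\varepsilon$ in another. Since $g_t(\bm q)\ge b\|\bm q\|_1$ and $g_t(\bm0)=\bar qb$, all optimal prices are at most $\bar q$. Both instances are therefore admissible.

Let $y$ be the expected number of plays of the paying arm in the first half. It is the same in both instances. The budget limits the expected number of rewarded plays to
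\[
y+\Big(\frac T2-y\Big)\frac{2b}{2b\mp\varepsilon}.
\]
If $y\ge T/4$, this is at most $T/2+\varepsilon T/(6b)$ in the first instance, where $T/2+\lfloor\varepsilon T/(4b)\rfloor$ plays are feasible. If $y<T/4$, it is at most $T/2-\varepsilon T/(10b)$ in the second instance, where $T/2$ plays are feasible. In either case the regret is at least $\bar q\varepsilon T/12-1=\bar qW_2/24-1$.
\end{proof}

If $Sm\le B$, we may also take $w=\lceil T/S\rceil$ and $\varepsilon=\frac1{12}\sqrt{mb/w}$ in \eqref{eq:hidden}. This gives regret at least $\sqrt{mST/b}/240-3\sqrt{T/b}$ on an instance with at most $S$ stationary pieces and $\Gamma=0$.

\section{Proofs of Section \ref{sec:unknown}}

\subsection{Proof of Lemma \ref{lem:twosided}}

\begin{proof}
Let $(\bm u,\bm q,v)$ be the certificate of the segment containing the first round of the run, and let $n=|A|\le w$. On the event of Lemma~\ref{lem:primal}, Lemma~\ref{lem:run} gives
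\[
\sum_{t\in A}\bm\mu_t^\top\bm u-G(A)\le28\sqrt{\kappa w}+\frac4b\sum_{t\in A}\max_j(\bm C_{t,j}^\top\bm u-b)^+.
\]
Since $28^2\le800$, it follows that $vn-G(A)\le\sqrt{Kw}+E(A)$.

For the other direction, let $\bm\lambda=(1-b\|\bm q\|_1,bq_1,\dots,bq_d)$, which is a probability vector. Put
\[
y_t=\tfrac12\big(b(1-r_t)+\bm\lambda^\top\bm c_t\big)=\tfrac b2\Big(2-r_t-\sum_{j\ge1}q_j(b-c_{t,j})\Big)\in[0,1].
\]
Whichever arm is played, the conditional mean of $y_t$ is at least $\frac b2(2-g_t(\bm q))$. By \eqref{eq:identity} and \eqref{eq:tail}, except with probability $e^{-\iota}$, every $A$ satisfies
\[
2n-G(A)\ge\frac2b\sum_{t\in A}y_t\ge(1-\theta/2)\sum_{t\in A}(2-g_t(\bm q))-\frac{2\iota}{b\theta}.
\]
Since $0\le g_t(\bm q)\le v+e_t$ on the segment, $G(A)\le vn+E(A)+\theta n+2\iota/(b\theta)$. The last two terms total at most $3\sqrt{\iota w/b}\le\sqrt{Kw}$.
\end{proof}

\subsection{The event $\mathcal E$}\label{app:event}

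Consider a block of order $k$ with target $\hat v$, and a lane $h\le k$. Put $N=2^{k-h}$. The lane has $N^2$ planned slots, and its coin shows heads with probability $1/N$. We use the following terms.
\begin{itemize}
\item The \emph{span} of the $a$-th slot consists of rounds $(a-1)\iota n_h+1,\dots,a\iota n_h$ of the block. It contains the slot.
\item A segment of value $v$ has \emph{level} $h$ if $20\cdot2^{-h}\le v-\hat v<40\cdot2^{-h}$.
\item A slot of lane $h$ is \emph{high} if its span lies in one segment of level $h$.
\item A high slot $A$ is \emph{dirty} if $E(A)>\rho_h$.
\item Slot $a$ is \emph{$M$-promising} if slots $a,\dots,a+M-1$ are all planned and high, and in every initial part of this list at most half of the slots are dirty.
\end{itemize}
The environment and the partition are fixed in advance, so all these properties are determined when the block opens.

Let $\mathcal E$ be the event that the following hold for all runs, all blocks and all lanes $h\le k$.
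\begin{enumerate}
\item[(a)] The conclusion of Lemma~\ref{lem:twosided} holds.
\item[(b)] The lane sees at most $2N+\iota$ heads.
\item[(c)] For each $M\in[N]$ and at all times, if $f$ coins have been tossed at $M$-promising slots and $p$ of them were heads, then $f\le2N(p+\iota)$.
\end{enumerate}
For one lane, (b) fails with probability at most $e^{-\iota}$, because $\E e^{\#\text{heads}}\le(1+(e-1)/N)^{N^2}\le e^{2N}$. For one lane and one $M$, (c) is \eqref{eq:tail} with $\theta=1$. At most one run and one lane have their first round at any given time, and $N\le T$. A union bound over starting times gives
\[
\Pr(\mathcal E^c)\le T(2mT+2+T)e^{-\iota}\le1/T.
\]

Whenever a slot begins, its lane has at most $N$ successes, since otherwise the block would have closed. In particular, \emph{a lane spends at most $2N$ tokens in a block}.

\subsection{Proof of Lemma \ref{lem:alarm}}

\begin{proof}
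Let $v$ be the value of the segment, and suppose that $E(F)\le\rho_k$. Consider the block of order $k'\le k$ in $F$. By (b) and the bound on tokens, lane $h$ has at most $4\cdot2^{k'-h}+\iota$ trials. The sum of $\sqrt{Kw}$ over all runs of the block is thus at most
\[
\sqrt\iota\,\rho_{k'}+\sum_{h\le k'}(4\cdot2^{k'-h}+\iota)\rho_h\le7\iota\rho_{k'}.
\]
By (a), after any number $n$ of rounds of this block,
\begin{equation}\label{eq:sigma}
|\Sigma-vn|\le7\iota\rho_{k'}+\rho_k.
\end{equation}

We claim that the target of the last block satisfies $|\hat v-v|\le16\cdot2^{-k}$. This is clear for $k=0$. For $k\ge1$, use \eqref{eq:sigma} with $k'=k-1$ and $n=\iota n_{k-1}$, where the right-hand side is at most $8\iota\rho_{k-1}$. Taking the positive part of $\Sigma$ can only reduce the error.

In the last block, \eqref{eq:sigma} now gives
\[
\hat vn-\Sigma\le16\cdot2^{-k}\iota n_k+8\iota\rho_k=24\iota\rho_k.
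\]
So the first alarm condition never holds. A successful trial on a slot $A$ of lane $h$ satisfies
\[
\hat vn_h+18\rho_h\le G(A)\le vn_h+\rho_h+E(A)\le\hat vn_h+17\rho_h+E(A),
\]
and hence $E(A)\ge\rho_h$. Slots are disjoint, so the lane has at most $\rho_k/\rho_h=2^{k-h}$ successes. The second alarm condition never holds either, which is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}

\begin{proof}
There was no alarm in the block before the last round of $J$. One round increases $\hat vn-\Sigma$ by at most $1+1/b\le\rho_k$. By superadditivity,
\begin{equation}\label{eq:shortfall}
\hat v|J|-G(J)\le25\iota\rho_k.
\end{equation}
It remains to bound $\sum_{t\in J}(\bar v_t-\hat v)$. Since $\bar v_t-\hat v\le1$, a segment with no level in $\{0,\dots,k\}$ has $v-\hat v<20\cdot2^{-k}$. All such segments together contribute at most $20\iota\rho_k$.

Fix a level $h\le k$. Put $N=2^{k-h}$, and let $J_h$ be the set of rounds of $J$ in lane $h$. Call a slot of this lane \emph{complete} if its span lies in $J$. Let $H$ be the number of complete high slots.

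Each segment meets $J$ in an interval. So the rounds of level $h$ in $J$ are covered by the spans of these $H$ slots and by at most $\min\{2s,N^2\}\le2N\sqrt s$ other spans. Each span has $\iota n_h$ rounds. Level $h$ therefore contributes at most
\begin{equation}\label{eq:level}
40\iota\rho_h(H+2N\sqrt s).
\end{equation}
To bound $H$, let $M=\lceil N/\sqrt s\rceil\in[N]$. We divide the complete high slots into three groups.

\medskip\noindent\emph{Slots near an end.}
The first group consists of the last $M-1$ complete high slots of each segment, or all of them if there are fewer. It has at most $s(M-1)\le N\sqrt s$ members.

\medskip\noindent\emph{Other slots that are not $M$-promising.}
Each such slot starts an interval of complete high slots of which more than half are dirty. Take such an interval for the earliest slot in the group, then one for the earliest slot not yet covered, and so on. These intervals are disjoint and cover the group. There are at most $E(J_h)/\rho_h$ complete dirty slots, so the group has at most $2E(J_h)/\rho_h$ members.

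\medskip\noindent\emph{The remaining slots, which are $M$-promising.}
At each of them the lane spends a token or tosses a coin. It spends at most $2N$ tokens, so we only have to count tosses.

By (a), a trial that is played to its end on a high slot that is not dirty has score at least $vn_h-2\rho_h\ge\hat vn_h+18\rho_h$, and so it succeeds. Suppose that the coin shows heads at an $M$-promising slot $a$. We claim that, as long as the block stays open, slots $a+1,\dots,a+M-1$ all receive trials paid for by tokens. Indeed, suppose that the first $i<M$ slots from $a$ have had their trials. At least $i/2$ of these succeeded, earning at least $i$ tokens, and only $i-1$ tokens were spent. So a token is available for the next slot.

Let $a_1<\dots<a_p$ be the complete $M$-promising slots at which a coin showed heads. The claim gives $a_{l+1}\ge a_l+M$. Each of the first $p-1$ chains of $M$ trials thus ends before $a_p$ begins, and yields at least $M/2$ successes. When $a_p$ begins, the lane has at most $N$ successes. Hence $p\le2N/M+1$. The complete slots form an initial part of the lane, so (c) applies to them. The number of tosses at complete $M$-promising slots is at most
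\[
2N(2N/M+1+\iota)\le4N\sqrt s+2N(1+\iota).
\]

\medskip
Adding the three groups,
\[
H\le5N\sqrt s+(2\iota+4)N+2E(J_h)/\rho_h.
\]
Since $N\rho_h=\rho_k$ and $7\sqrt s+2\iota+4\le5\iota\sqrt s$, the quantity \eqref{eq:level} is at most $200\iota^2\rho_k\sqrt s+80\iota E(J_h)$. There are at most $\iota$ levels, and the sets $J_h$ are disjoint. Sum over $h$, and add $20\iota\rho_k$ and \eqref{eq:shortfall}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}

\begin{proof}
Fix a partition attaining $\Phi$. Put
\[
X=\sqrt{5KST/\iota}\le64\sqrt{mST/b},\qquad E_0=E([T])=4\sum_lD(I_l).
\]
If $SK\iota>T$, then $\iota X>T$ and the theorem is trivial. So assume $SK\iota\le T$, and work on $\mathcal E$. For a block $J$, write $\rho(J)$ for $\rho_k$ at its order $k$, and $s(J)$ for the number of segments that its played rounds meet.

A block of order $k\ge1$ has $\rho_k^2=4Kn_{k-1}$, and it directly follows a completed block of $\iota n_{k-1}$ rounds. A block of order $0$ has $\rho_0^2=K^2$. So any family of at most $S$ blocks satisfies
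\begin{equation}\label{eq:squares}
\sum\rho(J)^2\le4KT/\iota+SK^2\le5KT/\iota.
\end{equation}
We have $\sum_J(s(J)-1)\le S-1$. Applying the Cauchy--Schwarz inequality and \eqref{eq:squares} to the blocks with $s(J)>1$ gives
\[
\sum_J\rho(J)\sqrt{s(J)-1}\le X.
\]

Within an epoch, $\rho$ doubles from one block to the next. So $\sum_J\rho(J)$ is at most twice the sum over the last blocks of the epochs. The final epoch and the epochs meeting more than one segment number at most $S$ in total. By \eqref{eq:squares} and Cauchy--Schwarz, their last blocks contribute at most $X$. By Lemma~\ref{lem:alarm}, the last blocks of all other epochs contribute at most $E_0$. Using $\sqrt s\le1+\sqrt{s-1}$, we obtain
\[
\sum_J\rho(J)\sqrt{s(J)}\le3X+2E_0.
\]

Now fix $n\le T$, and apply Lemma~\ref{lem:block} to the nonempty intersections of the blocks with $[n]$. Weak duality gives $v_t\le\bar v_t+e_t$. By superadditivity,
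\[
\sum_{t\le n}v_t-G([n])\le E_0+210\iota^3(3X+2E_0)+80\iota E_0=O(\iota^3\Phi).
\]
Apply Lemma~\ref{lem:score} with $a_t=v_t$. The complement of $\mathcal E$ costs at most $1$ in expectation, which proves the first inequality. The second follows from Proposition~\ref{prop:lp}, since $T\ge K$ implies $1/b\le\sqrt{T/b}\le\Phi$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:adaptive}}

\begin{proof}
Let $\delta(s,t)=\|\bm\mu_s-\bm\mu_t\|_\infty+\|\bm C_s-\bm C_t\|_{\max}/b$. Since $\|\bm q_s^*\|_1\le1/b$, the triple $(\bm x_s^*,\bm q_s^*,v_s)$ is a certificate, and its error in round $t$ is at most $2\delta(s,t)$. Averaging over $s\in I$ gives
\begin{equation}\label{eq:D}
D(I)\le\frac2{|I|}\sum_{s,t\in I}\delta(s,t).
\end{equation}
For (i), take the constant pieces as the partition. Then \eqref{eq:D} and the triangle inequality give $\sum_lD(I_l)\le4C$.

For (ii), take intervals of length $w\in[T]$, the last possibly shorter. By \eqref{eq:D},
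\[
\Phi\le T\sqrt{\frac{2m}{bw}}+\min\{4W_1,\,2(w-1)V_1\}+\frac1b\min\{4W_2,\,2(w-1)\tilde V_2\}.
\]
Let $w_1=(m/b)^{1/3}(T/V_1)^{2/3}$ and $w_2=(mb)^{1/3}(T/\tilde V_2)^{2/3}$. For $l=1,2$, replace $w_l$ by $\infty$ if the $l$-th minimum in (ii) is attained by its first entry. The choice $w=\min\{T,\lceil w_1\rceil,\lceil w_2\rceil\}$ gives the stated bound.
\end{proof}

\end{document}
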